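# Leading Large Ad Hoc Teams with Random Payoffs: How Often a Single Agent Can Reach the Optimum

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An ad hoc agent with several best-response teammates may be unable to lead them to the optimal joint action. We show that in random team games this obstacle matters little, and we determine exactly how often it arises. The ad hoc agent knows the payoffs and has a fixed number $x\ge2$ of actions. It has $k\ge3$ teammates with $y\ge2$ actions each, who simultaneously best respond to the previous round. The payoffs are independent draws from one continuous distribution, and $n=y^k$ tends to infinity in any manner. We give an explicit asymptotic formula for the probability that the optimum is reachable. It exceeds $0.914$ already for $x=2$, however many teammates there are. With probability tending to one, the optimal steady cycle is a single joint action, and the least number of rounds needed to reach it is $(1+o(1))\log_x n$. Its rank among all joint actions is asymptotically geometric.

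**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]: Multiagent systems

**General Terms:** Theory

**Keywords:** Ad hoc teamwork, best-response dynamics, random games, branching processes

## 1. INTRODUCTION

An agent that joins an existing team often cannot reprogram its teammates or talk to them. Its only means of influence is to act and let them react. Suppose that a hundred robots are already at work, and that we add one robot with two possible actions. It supplies one bit per round to a system with at least $2^{100}$ states. Should we expect it to make a difference?

Stone, Kaminka and Rosenschein [13] studied this problem with one best-response teammate, where the optimal joint utility $m^*$ is always reachable. Agmon and Stone [3] extended the model to $N$ agents. They showed that $m^*$ can be unreachable once two teammates are best responders, even if all the other agents are leaders. They therefore took the best reachable cycle of joint actions as the goal, and gave an algorithm that finds it. Their examples suggest that one agent has little influence on a larger team. They leave open how often $m^*$ is out of reach, how much is then lost, and how these quantities depend on the size of the team.

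We answer these questions asymptotically for teams with at least three memory-one teammates, all with the same number of actions. We give equal weight to every strict ranking of the joint actions. In this model the influence of one agent does not vanish as the team grows:

- An agent with two actions can lead the team to the exact optimum in more than 91% of large games.
- It can lead the team to one of the three best joint actions in more than 99.9% of them.
- When the teammates have a fixed number of actions, the number of rounds needed is linear in the size of the team.
- If the agent never changes its action, the probability of reaching any fixed number of best joint actions tends to zero.

The proof has two parts. First, a given state is essentially reachable exactly when its tree of predecessors does not die out. Second, each of the best joint actions is surrounded by a small random *funnel* of states that lead into it, so it suffices to reach any state of the funnel. The main difficulty is that the transitions are dependent, since nearby states compare the same payoffs.

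## 2. PROBLEM DESCRIPTION

The team has $N=k+1$ agents. The ad hoc agent $A$ has action set $[x]$, and each of the $k$ best-response agents has action set $[y]$. A *state* is a profile $s\in S=[y]^k$ of the teammates' actions, and $n=|S|$. The joint action $(a,s)$ has common payoff $M(a,s)$. After it is played, the teammates move to the state $F_a(s)$ given by
$$F_a(s)_i=\operatorname{argmax}_{b\in[y]}M\big(a,(b,s_{-i})\big).$$
Play starts at a given joint action $(a_0,o)$. Agent $A$ knows $M$ and chooses its later actions freely. This is the model of [3, Section 3.4].

A joint action is *reachable* if some sequence of actions of $A$ causes it to be played. A *steady cycle* is a cyclic sequence of joint actions consistent with the maps $F_a$. The *optimal steady cycle* is the reachable one with the largest average payoff. The *rank* of a joint action is its position when the payoffs are sorted in decreasing order.

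We draw the $xn$ entries of $M$ independently from a continuous distribution. Reachability depends only on their order. Its probability is therefore a fraction of the $(xn)!$ rankings, and in the proofs we take the entries uniform on $[0,1]$. We write *whp* for "with probability tending to one".

Let $d$ be the Hamming distance on $S$, and let $B_j(X)$ be the set of states within distance $j$ of $X$. States at distance one are *adjacent*. A *line* consists of the $y$ states obtained by varying one coordinate. The entries $M(a,\cdot)$ form *layer* $a$. The *star* of $(a,s)$ consists of the entries of layer $a$ on $B_1(s)$, and it determines $F_a(s)$.

A *step* is a triple $(a,s,t)$. Its *tail* is $(a,s)$, and it *occurs* if $F_a(s)=t$. Its *winners* are the positions $(t_i,s_{-i})$, $i\in[k]$, in layer $a$. Thus the step occurs exactly when its $i$th winner is the maximum of the $i$th line through $s$, for every $i$. The distinct winners are $d(s,t)$ neighbors of $s$, together with $s$ itself if $d(s,t)<k$. For $k\ge3$ this gives:

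**(W)** Let $d(s,t)\ge2$, and mark $\nu\in\{1,2\}$ coordinates in which $s$ and $t$ differ. Then at least $\nu+1$ distinct winners agree with $s$ in some marked coordinate.

## 3. LEADING A RANDOM TEAM BY A SINGLE AGENT

### 3.1 The main result

Let $\rho\in(0,1)$ solve $\rho=1-e^{-x\rho}$, and put
$$\lambda=\frac{k}{k-1},\qquad \pi=1-\frac{1-\rho}{\big(1+(e-1)\rho\big)^{\lambda}}.$$

**Theorem 1.** *Fix $x\ge2$, and let the payoffs be independent with a common continuous distribution. The following hold as $n=y^k\to\infty$, uniformly over $k\ge3$ and $y\ge2$.*

*(a) For each fixed $r$, the best reachable joint action has rank $r$ with probability $\pi(1-\pi)^{r-1}+o(1)$. In particular, $m^*$ is reachable with probability $\pi+o(1)$.*

*(b) Whp the optimal steady cycle consists of that joint action alone.*

*(c) The least number of rounds needed to reach it, divided by $\log_x n$, tends to $1$ in probability.*

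| $\pi$ | $N=4$ | $N=5$ | $N\to\infty$ |
|---|---|---|---|
| $x=2$ | 0.944 | 0.936 | 0.914 |
| $x=3$ | 0.986 | 0.983 | 0.977 |
| $x=4$ | 0.995 | 0.995 | 0.993 |

The proof occupies the rest of this section and Sections 4 and 5.

### 3.2 Single steps

By passing to subsequences, it suffices to treat two regimes. We use the following definitions in them.

| | Regime I: $k\to\infty$, $y$ arbitrary | Regime II: $k$ fixed, $y\to\infty$ |
|---|---|---|
| $s,t$ are *apart* | $d(s,t)\ge\Delta:=k^{3/4}$, and also $d(s,t)\le k-\Delta$ if $y=2$ | $d(s,t)=k$ |
| $\delta$ | $1/\ln k$ | $y^{-1/2}$ |
| $\varepsilon$ | $y^{-\Delta/3}$ | $1/n$ |
| $T_0$ | $\lceil\ln^3k\rceil$ | $2$ |
| $T_1$ | $\lceil\sqrt k\rceil$ | $1$ |

States that are not apart are *near*. States that are apart have disjoint stars. Put $\Lambda=\lceil2\log_xn\rceil+1$. In Regime I we have $\Lambda=O(ky)$ and $(ky)^cx^{T_1}\varepsilon\to0$ for every constant $c$. In both regimes,
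$$\Lambda^6x^{T_1}\varepsilon\to0.\tag{1}$$

A step $(a,s,t)$ is *regular* if it occurs, $s$ and $t$ are apart, and $\delta\le M(a,s)\le1-\delta$. Define
$$p(s,t)=\Pr\big(F_a(s)=t,\ \delta\le M(a,s)\le1-\delta\big),\qquad q=1-2\delta,\qquad \mu=xq.$$
Since $p(s,t)$ depends only on $d(s,t)$, the matrix $P=p/q$ is symmetric and stochastic.

**Lemma 2.** *Uniformly in $s,t,v$:*

*(i) $p(s,t)=o((ky)^{-2})$ and $\sum_{t'\text{ near }v}p(s,t')=o(\Lambda^{-2})$. Hence the step taken from $(a,s)$ is whp regular.*

*(ii) $P^\ell(s,t)=(1+o(1))/n$ for all $\ell\ge T_0$.*

*Proof.* Given $M(a,s)=u$, the coordinates move independently. Each stays with probability $u^{y-1}$ and otherwise moves to a uniformly random other action. Its transition matrix is $\alpha I+(1-\alpha)U$, where $U$ has all entries $1/y$ and $\alpha=(yu^{y-1}-1)/(y-1)$.

For $u\in[\delta,1-\delta]$, both $|\alpha|$ and all entries of this matrix are at most $y^{-\delta}$ in Regime I, and at most $1/(y-1)$ in Regime II. So $p$ is at most $y^{-\delta k}$ and $(y-1)^{-k}$, respectively. The number of states near $v$ is at most $2(ky)^\Delta$ and $ky^{k-1}$, respectively. This gives (i).

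Given the values $u$ for $\ell$ steps of the chain $P$, each coordinate takes each action with probability $(1+\theta)/y$, where $|\theta|\le y\max|\alpha|^\ell=o(1/k)$. This gives (ii). □

### 3.3 Overlapping steps

From here to the end of Section 4 we work in the following *frozen setting*. A set $Z$ of at most $K$ states is given, where $K$ is a constant. The entries on $B_1(Z)$, in all layers, are fixed at arbitrary values in $[0,1]$ with no ties on a line. The other entries are independent and uniform. A state is *remote* if it is apart from every state of
$$Z^+=Z\cup\{F_a(z):z\in Z,\ a\in[x]\}.$$
We assume that $o$ is remote. All estimates are uniform in $Z$ and in the frozen values.

View a step $(a,s,t)$ as an arc from $s$ to $t$ with label $a$. An *admissible forest* $H$ is a forest of steps directed toward roots in $Z$, whose non-root vertices are remote and pairwise apart. An *admissible walk* is such a forest consisting of one path. Let $E_H$ be the event that all steps of $H$ are regular. The stars involved are disjoint and unfrozen, so
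$$\Pr(E_H)=\prod_{(a,s,t)\in H}p(s,t).\tag{2}$$
The next two lemmas bound the probability of further steps whose stars may meet those of $H$.

**Lemma 3 (Regime I).** *Let $s$ and $t$ lie within bounded distance of two states that are apart. Suppose that in layer $a$ all but boundedly many lines through $s$ carry independent uniform entries outside $s$, and fix the rest of the star. Then $\Pr(F_a(s)=t)\le\varepsilon$.*

*The hypothesis on the lines holds given the stars of the tails of an admissible forest, provided that $s\notin Z$ and $(a,s)$ is not one of those tails.*

*Proof.* If $y\ge3$, then $\Delta-O(1)$ of the uniform lines must select a prescribed state other than $s$. Each does so with probability at most $1/(y-1)\le y^{-1/2}$. If $y=2$, pair $\Delta-O(1)$ such lines with uniform lines that must select $s$. Each pair succeeds with probability $u(1-u)\le1/4$, where $u=M(a,s)$.

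For the last assertion, at most $K+1$ of the fixed stars in layer $a$ have centers in $B_2(s)$, and none has center $s$. Outside $s$, each meets at most two lines through $s$. □

In Regime II, call a winner *forced* if it is also a winner of a step of $H$ in the same layer.

**Lemma 4 (Regime II).** *Let $H$ be an admissible forest with $O(\Lambda)$ steps.*

*(i) The $k|H|$ winners of $H$ are at pairwise distance at least two, and none is a vertex of $H$.*

*(ii) Take $O(\Lambda)$ further steps $(a,s,t)$, each with $s\notin B_2(Z)$ or $t$ remote. If they have $w$ distinct unforced winners, then given $E_H$ they all occur with probability at most $(1+o(1))y^{-w}$.*

*(iii) If $v$ is a vertex of $H$ or lies in $Z$, $s$ is apart from $v$, and $(a,s)$ is not a tail of $H$, then $(a,s,v)$ has at most one forced winner.*

*(iv) Let $H$ be a walk. Call a step fully forced if its ends are apart, its tail is not a tail of $H$, and all its winners are forced. Two consecutive steps cannot both be fully forced.*

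*Proof.* (i) Two winners of one step are at distance two. Consider winners $(t_i,c_{-i})$ and $(t'_j,c'_{-j})$ of different steps $c\to t$ and $c'\to t'$. They differ outside $\{i,j\}$, which suffices if $i=j$. If $i\ne j$, agreement at $i$ requires $t=c'$ and agreement at $j$ requires $t'=c$. These cannot both hold in a forest. Finally, $(t_i,c_{-i})$ is adjacent to $c$, so it is not a vertex.

(ii) Assume that the steps can all occur together with those of $H$. None of their lines passes through a state $z\in Z$. Indeed, $s_{-i}=z_{-i}$ would give $s\in B_1(Z)$ and $t_i=F_a(z)_i$. So each line has at most $K$ frozen entries. No winner is frozen: either $s\notin B_2(Z)$, or the winner differs from each $z$ both in coordinate $i$ and elsewhere.

Choose one line for each of the $k|H|+w$ distinct winners. From each chosen line delete the frozen entries and the entries on other chosen lines, but keep its own winner. The remaining sets are disjoint and have size $y-O(\Lambda)$, and each winner must be the maximum of its set. This has probability $(1+o(1))y^{-k|H|-w}$. For apart states $p(s,t)=(1+O(\delta))/n$, so $\Pr(E_H)=(1+o(1))y^{-k|H|}$. Dividing proves the claim.

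(iii) Suppose that $(v_i,s_{-i})=(t_j,c_{-j})$ for a step $(a,c,t)$ of $H$. If $j\ne i$, then $v_i=c_i$, so $v=c$. Then $s$ agrees with $v$ in a third coordinate, which is impossible. Hence $s_{-i}=c_{-i}$. If this held in two directions, the two states $c$ would share a third coordinate and so coincide. Then $s=c$, and $(a,s)$ would be a tail.

(iv) Label each action used along $H$ by the unique time at which its owner plays it. A winner of the step at time $j$ has one label $j+1$ and $k-1$ labels $j$.

Let $(a,s,t)$ be fully forced. Any two coordinates of $s$ appear together in a winner, so the labels of $s$ lie in $\{j,j+1\}$, where $j$ is the smallest. If all were $j$, then $(a,s)$ would be the tail at time $j$. So both labels appear.

Whenever $s_{-l}$ contains both labels, $t_l$ must have label $j$. Take $i$ such that $s_i$ has label $j$. Since $t_i\ne s_i$, all labels of $s_{-i}$ are $j+1$. Thus $t_i$ has label $j+2$, while the other coordinates of $t$ have label $j$. These labels differ by two, so no fully forced step starts at $t$. □

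## 4. LEADING TO A GIVEN STATE

### 4.1 The trees of predecessors

Fix a depth $h$, and grow a tree backward from each $t\in Z$ for $h$ generations. The children of the root $t$ are given by all occurring steps $(a,s,t)$ with $s\notin B_2(Z)$. The children of any other vertex $v$ are given by all occurring steps $(a,s,v)$.

**Lemma 5.** *Whp these trees form an admissible forest that avoids $o$ and has only regular steps. Their labeled shapes converge jointly in distribution to independent Galton–Watson trees, cut at depth $h$, in which each vertex has an independent Poisson$(1)$ number of children for each label $a\in[x]$.*

*Proof.* Fix a labeled forest shape of depth at most $h$. Let $I$ be its set of vertices at depth less than $h$, and let $\sigma$ be its number of automorphisms fixing the roots. Its Galton–Watson probability is $e^{-x|I|}/\sigma$. These probabilities sum to one. So it suffices to show that the trees form an admissible, regular forest of this shape avoiding $o$ with probability at least $e^{-x|I|}/\sigma-o(1)$.

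Let $H$ range over the admissible forests of this shape that avoid $o$. Summing (2) from the roots outward and using Lemma 2(i) gives $\sum_H\Pr(E_H)=1/\sigma+o(1)$. On $E_H$, the trees equal $H$ unless an additional step enters $I$. Let $V\supseteq Z$ be the vertex set of $H$.

*Steps from outside $B_2(V)$.* These are jointly independent of $E_H$. By symmetry and Lemma 2(i), the expected number that enter $I$ and are not regular is $o(1)$.

Let $A_{a,s}$ be the event that $(a,s)$ makes a regular step into $I$. These events have probabilities $o((ky)^{-2})$ with sum at most $x|I|$. Each is independent of the family of all but $(ky)^2$ others. The Lovász local lemma [4] states that if $\Pr(A)\le w_A\prod_{A'\sim A}(1-w_{A'})$ for every event $A$ in a dependency graph, with $0\le w_A<1$, then none of the events occurs with probability at least $\prod_A(1-w_A)$. Here we may take $w_A=(1+o(1))\Pr(A)$, which gives the lower bound $e^{-x|I|}-o(1)$.

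*Steps from $B_2(V)$.* It remains to show that these contribute $o(1)$ in total. Consider $(a,s,v)$ with $v\in I$, $s\in B_2(V)$ and $(a,s)$ not a tail of $H$. If $v$ is a root, then $s\notin B_2(Z)$ by the definition of the trees. If it is not, then $v$ is remote, so the step cannot occur with $s\in Z$.

In Regime I, Lemma 3 bounds the contribution of all $s\notin B_2(v)$ by $O((ky)^2\varepsilon)$. If $s\in B_2(v)$, then $v$ has an outgoing step $(a',v,v')$ in $H$. The star of $s$ avoids the frozen entries and the stars of all vertices other than $v$. The factor $p(v,v')$ in (2) is therefore replaced by at most
$$g(v,v')=\sum_{s\in B_2(v)}\Pr\big(F_a(s)=v,\ F_{a'}(v)=v'\big),$$
computed with nothing frozen. The matrix $g$ depends only on distance, so it is symmetric. Its row sums equal $\Pr(F_a(v)\in B_2(v))=o(1)$. Summing over $H$ gives $o(1)$.

In Regime II, suppose that $s$ has $\nu$ actions not used in $V$ by their owners. Then $\nu\le2$, and there are $O(y^\nu)$ such states. We claim that the step has at least $\nu+1$ unforced winners.

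- If $\nu\ge1$ and $d(s,v)\ge2$, use (W).
- If $\nu=1$ and $d(s,v)=1$, the winners $s$ and $v$ are both unforced.
- If $\nu=0$ and $d(s,v)<k$, the winners include either $v$ or two adjacent states. Use Lemma 4(i).
- If $\nu=0$ and $d(s,v)=k$, use Lemma 4(iii).

By Lemma 4(ii), the total contribution is $O(1/y)$. □

### 4.2 Pairs of walks

We next show that a state whose tree survives can be reached. This requires a bound on a second walk given a first one.

Let $\gamma$ be an admissible walk with at most $\Lambda$ states, ending at $t$. Call a step *separate* if its tail is not a tail of $\gamma$. Condition on $E_\gamma$ and, in Regime I, also on the stars of the tails of $\gamma$.

**Lemma 6.** *There is a nonnegative matrix $Q$ on $S$ with the following properties. For any admissible walk $\gamma'$ with at most $\Lambda$ states, the conditional probability of $E_{\gamma'}$, summed over the labels of its separate steps, is at most $(1+o(1))\prod\mu Q(s,s')$, with the product over those steps. Moreover, for states $u\ne t$ and $v$ of $\gamma$, and $1\le\ell\le\Lambda$,*
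$$\sum_sQ^\ell(s,v)\le1+o(1),\qquad Q^\ell(u,v)\le3\varepsilon,\tag{3}$$
$$Q^\ell(u,v)\le\frac{1-1/x+o(1)}{n}\quad\text{if }\ell\ge T_1.\tag{4}$$

*Proof.* Below, sums over $a$ run over the labels for which $(a,s)$ is not a tail of $\gamma$.

*Regime I.* For remote $s$, let $\mu Q(s,s')$ be the sum over $a$ of the conditional probability that $(a,s,s')$ is regular. Let the other rows be zero. The stars of $\gamma'$ are disjoint, so the product bound holds.

Let $D$ be the set of states within distance two of $\gamma$. Rows of $Q$ outside $D$ are bounded by those of $P$. All row sums are at most $2$, and all entries are at most $2\varepsilon$ by Lemma 3. Put $\eta=2\varepsilon|D|$. For every nonnegative vector $\phi$,
$$\phi Q\le\phi P+\eta\|\phi\|_\infty\quad\text{pointwise}.\tag{5}$$
Since $P$ is doubly stochastic and $\Lambda\eta\to0$, this proves (3), for every $v\in S$.

Let $\phi_\ell=Q^\ell(u,\cdot)$. The stars of $u$ in the $x-1$ available layers are unconditioned, so $\phi_1$ has mass at most $1-1/x$. Each further step adds mass at most $\phi_\ell(D)\le3\varepsilon|D|$. Hence every $\phi_\ell$ has mass at most $1-1/x+o(1)$. By (5) and Lemma 2(ii),
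$$\|\phi_{\ell+T_0}\|_\infty\le\frac{1-1/x+o(1)}n+2T_0\eta\|\phi_\ell\|_\infty.$$
We have $2T_0\eta\le y^{-\Delta/4}$. After $\lceil8k/\Delta\rceil$ iterations the initial vector contributes at most $n^{-2}$. These iterations take fewer than $T_1$ steps, which proves (4).

*Regime II.* For apart states put $Q(s,s')=x^{-1}\sum_ay^{-w(a,s,s')}$, where $w$ counts the unforced winners of the step. Let the other entries be zero. The product bound follows from Lemma 4(i) applied to $\gamma'$, Lemma 4(ii), and $q^\Lambda\to1$.

Call an action *old* if its owner uses it in $\gamma$. Let $D$ be the set of states with at least $k-1$ old actions, so $|D|=O(\Lambda^{k-1}y)$. Rows outside $D$ have entries at most $1/n$. A line contains at most one forced winner, so every row sum is at most $2^k$. The steps from a given state that produce an old action through an unforced winner have total weight $O(\Lambda/y)$.

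Any three consecutive steps inside $D$ include such a step. Otherwise the third step has two forced winners, so it starts at a state whose actions are all old. Then the second step is fully forced, and for the same reason so is the first. This contradicts Lemma 4(iv). Hence the restriction $Q_D$ of $Q$ to $D\times D$ has a cube with row sums $o(1)$, and $\sum_{j\ge0}Q_D^j$ has bounded row sums.

Now let $\phi_0\le c/n$ pointwise, and put $\phi_j=\phi_0Q^j$. Let $m_j$ be the maximum of $c$ and the masses of $\phi_0,\dots,\phi_j$. The mass that starts in $D$, or enters it from outside at any one time up to $j$, is at most $m_j|D|/n$. So $\phi_j(D)=O(m_j|D|/n)$. It follows that $m_{j+1}\le m_j(1+O(|D|/n))$, and thus $m_j=(1+o(1))c$ for $j\le\Lambda$. By Lemma 4(iii),
$$\phi_{j+1}(v)\le m_j/n+y^{1-k}\phi_j(D)=(1+o(1))c/n,$$
because $|D|y^{1-k}\to0$ for $k\ge3$.

Taking $\phi_0\equiv1$ gives the first bound in (3). A winner of $\gamma$ on a line through $u$ belongs to the step leaving $u$, whose layer is excluded. So $Q(u,\cdot)\le(1-1/x)/n$, and taking this vector as $\phi_0$ gives the other two bounds. □

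### 4.3 Survival implies reachability

Fix $\xi\in(0,1)$ and put $L=\lceil(1+\xi)\log_xn\rceil$.

**Lemma 7.** *For $t\in Z$, consider the event that the tree of $t$ reaches depth $h$, but $A$ cannot bring the team from $(a_0,o)$ to state $t$ in $L$ rounds. Its probability is at most $\beta_h+o(1)$, where $\beta_h$ depends only on $h$ and $x$, and $\beta_h\to0$ as $h\to\infty$.*

*Proof.* We count admissible walks into $t$ whose steps are all regular. Let $X$ count those of length $L$ with first tail $(a_0,o)$. Let $X_h$ count those of length $h$ with any start. Put
$$W=xn\mu^{-L}X,\qquad G=\mu^{-h}X_h.$$
We show that $W$ and $G$ are close in mean square.

*First moments.* By (2), $\mathbb EG\le1$. Also, $\mathbb EW/n$ is the probability that the chain $P$ started at $o$ follows an admissible walk to $t$ in $L$ steps. Without admissibility, this probability is $(1+o(1))/n$.

Consider one forbidden nearness, between two states of the walk or between one state and a point of $Z^+$. The times involved cut $[0,L]$ into at most three intervals, one of which has length at least $T_0$. Bound the transition across that interval by $2/n$. What remains are independent chains started at $o$ and, by symmetry of $P$, at $t$. By Lemma 2(i) and the remoteness of $o$, they produce this nearness with probability $o(\Lambda^{-2})$. There are $O(\Lambda^2)$ forbidden nearnesses, so $\mathbb EW=1+o(1)$.

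*The mixed moment.* Given $E_\gamma$ for a long walk $\gamma$, consider the short walks that share exactly its last $j$ steps and whose earlier states are apart from all of $\gamma$. By (2) and Lemma 2(i), the expected number of regular ones is $(1+o(1))\mu^{h-j}$. Hence
$$\mathbb E[WG]\ge\sum_{j=0}^hx^{-j}-o(1).\tag{6}$$

*Second moments.* Given $E_\gamma$, split a second walk into steps of $\gamma$ and maximal runs of separate steps, which we call *excursions*. In the normalized count, each shared step has weight $\mu^{-1}$. By Lemma 6, the excursions of length $\ell$ from $u$ to $v$ have total weight $Q^\ell(u,v)$.

For two short walks, there are boundedly many patterns. By (3), an excursion that follows a shared step contributes a factor $o(1)$. The remaining patterns are an initial excursion, possibly empty, followed by the last $j$ steps of $\gamma$. Using (3) again,
$$\mathbb EG^2\le\sum_{j=0}^hx^{-j}+o(1).\tag{7}$$

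For two long walks, the first step is shared. So every excursion joins two states of $\gamma$, and there are at most $\Lambda^3$ choices for its ends and its length. We bound the conditional expectation of $W$ in three parts.

1. If every excursion is shorter than $T_1$, a walk with $m\ge0$ excursions has at least $L-mT_1$ shared steps. These walks contribute at most
$$xn\mu^{-L}\sum_{m\ge0}(3\varepsilon\Lambda^3x^{T_1})^m=o(1),$$
by (1) and $\mu^L=n^{1+\xi-o(1)}$.

2. Walks with $m\ge2$ excursions, one of length at least $T_1$, contribute at most
$$x\sum_{m\ge2}m\Lambda^{3m}(3\varepsilon)^{m-1}=o(1).$$

3. A walk with exactly one excursion, of length at least $T_1$, shares a prefix of length $i\ge1$ and a suffix of length $j\ge0$. By (4), these walks contribute at most
$$x\big(1-1/x+o(1)\big)\sum_{i\ge1,\,j\ge0}\mu^{-i-j}=\frac{x}{x-1}+o(1).$$

Thus $\mathbb EW^2\le x/(x-1)+o(1)$. Together with (6) and (7), this gives
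$$\mathbb E(W-G)^2\le x^{-h}+o(1).$$
For every $b>0$ it follows that
$$\Pr(G>0,\ W=0)\le\Pr(0<G\le b)+b^{-2}x^{-h}+o(1).$$

By Lemma 5, whp $X_h$ is the size of generation $h$ of the tree of $t$. So $G$ converges in distribution to $x^{-h}N_h$, where $(N_h)$ is a Galton–Watson process with Poisson$(x)$ offspring. For a supercritical process with finite variance, this normalized size converges almost surely to a limit that is positive on survival [7]. Taking $b=x^{-h/4}$ therefore proves the lemma. □

## 5. LEADING TO THE BEST JOINT ACTIONS

### 5.1 Funnels

We return to the original random game. Fix $R$, and let $(a^r,z^r)$ be the joint action of rank $r\le R$. These positions are uniformly random, so whp the states $z^r$ are pairwise apart. Condition on such positions. The maps $F_a$ then have the same law as when these $R$ entries equal $1$ and the others are independent and uniform. We use this description.

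The *funnel* $\Phi_r$ is the smallest set that contains $z^r$ and contains every state $s$ for which $F_{a^r}(s)$ is in $\Phi_r$ and is adjacent to $s$. By repeating $a^r$, agent $A$ brings the team from any state of $\Phi_r$ to $z^r$.

**Lemma 8.** *For every $\beta>0$ there are a constant $K$ and an adaptive procedure with the following properties. The procedure reveals exactly the entries on $B_1(Z)$, for a set $Z$ of at most $K$ states, and determines disjoint sets $\Phi'_r\subseteq Z$ with $z^r\in\Phi'_r$.*

*(i) The joint law of the sizes $|\Phi'_r|$ is within $\beta+o(1)$ in total variation of that of $R$ independent variables with generating function*
$$\psi(\theta)=\theta\big(\theta+(1-\theta)e\big)^{-\lambda}.$$

*(ii) With probability at least $1-\beta-o(1)$, for every $r$ we have $\Phi'_r=\Phi_r$, and every occurring step from $B_2(Z)$ into $\Phi_r$ starts in $\Phi_r$.*

*Proof.* Put $\kappa=(k-1)(y-1)$, which tends to infinity. An entry $1-v/\kappa$ has *deficit* $v$. Fix large constants $C$ and $J$. Call an entry *high* if its deficit is at most $C$, and *hot* if its deficit is at most $\ln^2\kappa$. An unrevealed entry is hot with probability $\tau=(\ln^2\kappa)/\kappa$.

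*Funnels are shallow and high.* Consider a funnel path $f_j\to\dots\to f_0=z^r$, with $j$ fixed. Each $f_i$ with $i\ge1$ is the maximum of the $k-1$ lines through it that miss $f_{i-1}$, and $f_{i-1}$ is the maximum of the remaining line. So the entries decrease with $i$, and nonconsecutive states are not adjacent. The sets of $\kappa$ entries that the different $f_i$ must exceed therefore overlap in $O(1)$ places.

There are at most $\lambda\kappa^j$ candidate paths. Each is a funnel path with probability at most
$$\int_{u_1>\dots>u_j}\prod_iu_i^{\kappa-O(1)}\,du.$$
So generation $j$ of the funnel has expected size at most $(\lambda+o(1))/j!$. Restricting to $u_j<1-C/\kappa$, its expected number of members that are not high is at most $(\lambda+o(1))e^{-C}/(j-1)!$. For large $C$ and $J$, with probability at least $1-\beta/4-o(1)$, all funnels have depth less than $J$ and only high members.

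*The procedure.* For each $r$, work in layer $a^r$. Reveal the star of $z^r$, then the stars of the high entries found in it, and so on through generation $J$. Let $Z$ be the set of centers, including all $z^r$. A star contains $O(C)$ new high entries in expectation. We may therefore choose $K$ and stop if more than $K$ centers are needed, which has probability at most $\beta/4$. The revealed stars identify the funnel members found in this search, and these form $\Phi'_r$. At the very end we reveal $B_1(Z)$ in all other layers. The estimates below are made before this last operation.

*Cluster* $r$ consists of $z^r$ and the states of the hot entries found from it. Reveal entries one at a time. Each newly found hot state differs from a center in one coordinate. Call it *fresh* if its action in that coordinate is used by no earlier state of its cluster. In Regime II, require this for all clusters.

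Whp there are at most $\ln^3\kappa$ hot states. While this bound holds and all of them are fresh, a star has $O(\ln^3\kappa)$ positions that would not be fresh. So whp all hot states are fresh. Different clusters then have disjoint stars. If freshness fails or the search is stopped, set $\Phi'_r=\{z^r\}$.

*The law of the sizes.* Let a high state $s$ be found from its parent in direction $i$. Before its star is revealed, no other state of its cluster has action $s_i$. So its other $k-1$ lines contain $\kappa-O(1)$ unrevealed entries and no other revealed hot entry. The deficits of its high children thus converge to a Poisson process of rate $1$ on $[0,C]$, independently of the past. At the root the rate is $\lambda$.

A child of a funnel member belongs to the funnel exactly when all its own children have larger deficits. For a child of deficit $w$, this has limiting probability $e^{-w}$. Give a state of deficit $v$ the mark $\zeta=e^{-v}$. Up to the truncation at $C$ and $J$, the limiting funnel is then as follows. The marks of the root's children form a Poisson process of rate $\lambda$ on $(0,1)$. For any other member with mark $\zeta$, they form a Poisson process of rate $1$ on $(0,\zeta)$.

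Let $g(\zeta)$ be the generating function, evaluated at $\theta$, of the size of the subtree of a non-root member with mark $\zeta$. Then
$$g(\zeta)=\theta\exp\int_0^\zeta(g(\zeta')-1)\,d\zeta',\qquad\text{so}\qquad g(\zeta)=\frac{\theta}{\theta+(1-\theta)e^\zeta}.$$
For the root we obtain $\theta(g(1)/\theta)^\lambda=\psi(\theta)$. The limiting tree is finite, so the effect of the truncation vanishes as $C,J\to\infty$. This proves (i).

*No other local entrances.* Consider a step $(a,s,f)$ with $f\in\Phi'_r$ and $s\in B_2(Z)$.

In Regime I, whp no step goes from $B_{J+2}(z^{r'})$ to $B_J(z^r)$ for $r'\ne r$. This follows from Lemma 3 and a union bound, before anything is revealed. So we may assume that $s$ is within distance two of a center in cluster $r$, and we let $Y$ be that cluster. In Regime II, let $Y$ be the union of all clusters.

Whp every such step that occurs has only hot winners. In Regime II, whp every line of the game has a hot entry, since $(1-\tau)^y$ is smaller than any power of $1/y$. In Regime I, $d(s,f)=O(1)$, so $s$ must exceed at least $\kappa/2$ entries. The probability that it does so without being hot is at most $(1-\tau)^{\kappa/2}$, and there are $\kappa^{O(1)}$ states in $B_{J+2}(z^r)$. The other winners exceed $s$.

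Suppose that $d(s,f)\ge2$, and that $s$ has $\nu\le2$ actions not used in $Y$. There are at most $\kappa^\nu\ln^{O(1)}\kappa$ such states. We claim that at least $\nu+1$ winners lie outside $Y$. For $\nu\ge1$, this is (W).

For $\nu=0$, take coordinates $i,j$ in which $s$ and $f$ differ, and a third coordinate $l$. The state $f$ and the winners in directions $i,j,l$ display all four pairs in $\{s_i,f_i\}\times\{s_j,f_j\}$. But the bipartite graph with edges $(c_i,c_j)$, $c\in Y$, is a forest, since each fresh state repeats an edge or adds a pendant edge. As $f\in Y$, one of these winners is outside $Y$.

A winner outside $Y$ is either known not to be hot or is unrevealed. The total probability of these steps having only hot winners is thus at most
$$\sum_{\nu\le2}\kappa^\nu\tau^{\nu+1}\ln^{O(1)}\kappa=o(1).$$

Finally, let $d(s,f)=1$. If $a=a^r$ and the step occurs, then $s\in\Phi_r$ by definition. If $a\ne a^r$, the unrevealed entry $M(a,f)$ must be hot, which has total probability $O(\tau)$. This proves (ii). □

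### 5.2 Proof of Theorem 1

*Reachability.* By symmetry we may choose $o$ uniformly and independently of $M$. Run the procedure of Lemma 8 and condition on what it reveals. Whp $o$ is remote, so we are in the frozen setting. Call $r$ *open* if the tree of some state of $\Phi'_r$ reaches depth $h$.

Outside an event of probability at most $\beta+K\beta_h+o(1)$, the following hold for all $r\le R$.

- If $r$ is not open, then by Lemmas 5 and 8(ii), the union of $\Phi_r$ and its trees contains all predecessors of its members and does not contain $o$. So $z^r$ is unreachable.
- If $r$ is open, then by Lemma 7 agent $A$ can reach $\Phi_r$ in $L$ rounds. It then reaches $(a^r,z^r)$ within $K$ more rounds.

Let $\rho_h$ be the probability that a Poisson$(x)$ Galton–Watson tree reaches depth $h$, so $\rho_h\to\rho$. By Lemmas 5 and 8(i), up to an error $\beta+o(1)$, the indices fail to be open independently, each with probability $\psi(1-\rho_h)$.

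Let $n\to\infty$, then $h\to\infty$, then $\beta\to0$. The $R$ best joint actions are asymptotically independently reachable, each with probability
$$1-\psi(1-\rho)=\pi.$$
This proves (a). Since $\pi\ge\rho>0$, the rank of the best reachable joint action is bounded in probability.

*The steady cycle.* Whp each of the $R$ best joint actions is a *sink*, meaning that $F_a(z)=z$. So whp the best reachable joint action is a steady cycle by itself, and no reachable cycle has a higher average. This proves (b). The bound $L+K$ above proves the upper bound in (c), since $\xi$ is arbitrary.

*The lower bound on time.* Work in the unconditioned game. Call a joint action *early* if it is reachable within $(1-\xi)\log_xn$ rounds. Agent $A$ has $O(n^{1-\xi})$ action sequences of at most this length. We claim that the expected number of early sinks is at most $n^{1-\xi+o(1)}/y$.

In Regime I this holds because $y=n^{o(1)}$. In Regime II, fix a sequence of actions. As long as the visited states are pairwise apart, each step uses an unrevealed star, so each coordinate of the next state is uniform. Hence two visited states are near with probability $O(\Lambda^2/y)$. Playing a sink repeats a state, which proves the claim.

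Put $b=(\ln n)/n$ and $b'=n^{-\xi/2}/y$, so $b<b'$ for large $n$. Call an entry *isolated* if the other entries of its star are below $1-b'$. Varying an isolated entry within $[1-b',1]$ changes none of the maps $F_a$, and the entry is then a sink. The expected number of early isolated entries above $1-b$ is therefore at most
$$(b/b')\,n^{1-\xi+o(1)}/y=n^{-\xi/2+o(1)}.$$
The expected number of entries above $1-b$ that are not isolated is at most $xnb\cdot kyb'=o(1)$. Whp the $R$ largest entries exceed $1-b$, so whp none of them is early. This completes the proof of (c). □

## 6. LEADING BY SEVERAL AGENTS, OR NOT AT ALL

Coordinated ad hoc agents behave as a single agent whose action set is the product of theirs. Theorem 1 thus gives a typical-case counterpart to the impossibility result of [3, Corollary 2].

**Corollary 9.** *Under the assumptions of Theorem 1, a fixed number $j$ of coordinated ad hoc agents with two actions each fail to reach $m^*$ with probability at most $\exp(-0.79\cdot2^j)+o(1)$.*

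*Proof.* Take $x=2^j$. Then $1-\pi\le1-\rho=e^{-x\rho}$ and $\rho>0.79$. □

The next corollary shows that the success in Theorem 1 is due to leading.

**Corollary 10.** *Under the assumptions of Theorem 1, if $A$ plays $a_0$ forever, then for each fixed $R$, whp the team never visits the state of any of the $R$ best joint actions.*

*Proof.* In Section 5.2, keep only the tree steps with label $a_0$. By Lemma 5, the resulting trees have Poisson$(1)$ offspring in the limit. Their probability of reaching depth $h$ tends to zero as $h\to\infty$. If they all die out, their union with the funnels is closed under taking $F_{a_0}$-predecessors and avoids $o$. □

## 7. RELATED WORK

Stone, Kaminka and Rosenschein [13] introduced the two-agent leading problem and examined random matrices experimentally. Agmon and Stone [3] introduced the model used here, its transition graph and the optimal steady cycle. Agmon, Barrett and Stone [2] studied uncertainty about the teammates' behavior. These papers compute plans for a given matrix. Theorem 1 describes what the best plan achieves in a random large one.

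The constant $\rho$ comes from random automata. Grusho [10] showed that when each of $n$ states has $x$ independent uniform successors, the giant strongly connected component contains a fraction $\rho$ of the states. Cai and Devroye [8] and Addario-Berry, Balle and Perarnau [1] studied the structure and distances of this model. We take from that literature the idea of relating reachability to the survival of a backward branching process. Its theorems do not apply here, because our transitions are dependent and nonuniform, and our target is selected by the payoffs that define the transitions. For large teams the odds $\pi/(1-\pi)$ tend to $e\rho/(1-\rho)$, which is $e$ times the odds for a state of a random automaton.

Ashkenazi-Golan, Mergoni Cecchelli and Plumb [6] studied simultaneous best responses in random potential games without a leader. They proved convergence to a two-cycle for two players with many actions, and reported simulations for more players. Collevecchio, Mimun, Quattropani and Scarsini [9] computed expected basins of attraction for two players who move alternately. The constant $e$ appears in their result for the best equilibrium, and our funnels are analogous to those basins.

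Amiet, Collevecchio, Scarsini and Zhong [5] and Johnston, Savery, Scott and Tarbush [11, 12] proved connectivity results for best-response graphs of random games with independent individual payoffs. There, one player moves at a time, and a path may choose that player freely. In our setting all teammates move in every round, and the only freedom is the action of one agent.

## 8. CONCLUSIONS AND FUTURE WORK

For independent continuous payoffs and at least three memory-one teammates, we found the asymptotic probability that an ad hoc agent can reach the optimum. We also found the form and rank of the optimal steady cycle, and the time needed to reach it. When the optimum is unreachable, a joint action only a few ranks below it is typically reachable, whatever the size of the team.

Several questions remain open. Our proof does not cover exactly two teammates, where any two stars in a layer intersect. It does not cover teammates with longer memory, or correlated payoffs. Finally, for bounded payoffs Theorem 1(c) shows that the cost of reaching the optimal steady cycle is whp $O(\log n)$, but we have not determined the minimum cost.
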